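# A Short Proof of the Awerbuch–Holmer–Rubens–Kleinberg Routing Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— A sender routes $T$ packets through a layered network with $m$ edges, depth $H$ and maximum in-degree $\Delta$. Edges are disabled by an adversary who knows the entire past but not the sender's current random choices. The sender learns only the first failure on each route. Awerbuch, Holmer, Rubens and Kleinberg showed that, for suitable parameters, the expected loss rate of their algorithm exceeds the expected number of edge failures per step on any fixed path by $O((H^2m\log(mT)\log\Delta/T)^{1/3})$. We prove this theorem by calculating the expected one-step change of a single potential. The proof uses their algorithm with phases of length one, and needs neither a regret bound for experts nor a Chernoff bound. It also removes the factor $\log(mT)$ and allows the comparison path to be chosen in hindsight.**

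## I. Background

A router facing a denial of service attack has little information to work with. It sees where its own packets were dropped, while the attacker can study all earlier traffic and move the attack at every step. The router would still like to do almost as well as the most reliable fixed path.

Awerbuch, Holmer, Rubens and Kleinberg [2] gave an algorithm for this problem. Let $BCOST(\text{algorithm})$ be the fraction of packets it loses, and let $ACOST(\pi)$ be the average number of failed edges per step on a path $\pi$. Their main theorem [2, Theorem 6.1] says that the algorithm's three parameters can be chosen so that, for every adaptive adversary and every fixed path $\pi$ from sender to receiver,

$$\mathbf E(BCOST(\text{algorithm}))\le \mathbf E(ACOST(\pi))+O\left(\left(\frac{H^2m\log(mT)\log\Delta}{T}\right)^{1/3}\right).\tag{1}$$

**Our contribution:** We give a short proof of (1) for the same algorithm in the same model. The only inequalities it imports are $1+x\le\exp(x)$ and Jensen's inequality. We set one of the three parameters, the phase length, equal to one. For this setting the proof gives more than (1): the factor $\log(mT)$ disappears, the constant is 4, and $\pi$ may be selected after all the failures are known.

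Section II discusses earlier work, and Sections III and IV explain the simplification. Section V specifies the model and the algorithm. The entire proof is in Section VI. Section VII contains two supplements that the proof does not need: one covers the longer phases used in [2], and the other obtains an error of order $T^{-1/2}$ for a different algorithm.

## II. Existing Work

*a) Adversarial routing:* The algorithm of [2] descends from one of Awerbuch and Mansour [4] for oblivious adversaries. The proof in [2] is the only earlier proof of (1) that we know. We retain its observation that failure probabilities can be compared edge by edge along a path. A similar comparison is used in online Markov decision processes [5].

Adaptive adversaries are also treated by Awerbuch and Kleinberg [3], György et al. [7] and Maiti et al. [10]. In those papers costs are additive, and the sender observes either the total cost of its route or the cost of each edge on it. Neither is available when a packet stops at the first failure. Work on cascading bandits over paths [8], [12] has first-failure feedback but assumes stochastic failures.

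*b) Multiplicative weights:* The weighting rule comes from Littlestone and Warmuth [9]. Updating after every observation, even though a single cost estimate can be large, is familiar from Auer et al. [1]. The closest precedents for our method are Neu [11], who controls such estimates with an exponential supermartingale, and Foster et al. [6]. The moment generating term in the objective of [6] equals the expected relative change in the reciprocal of the comparator's probability, which is the quantity we calculate. Our contribution is to apply this quantity to the rule of [2], where it replaces the separate analysis of a learner at each vertex.

## III. Research Challenges

*c) The experts bound needs bounded costs:* The proof in [2] invokes a regret bound for the Weighted Majority algorithm at each vertex. That bound requires costs of constant size, but an estimate based on one rare sample is large. The proof therefore averages over long phases, applies Chernoff and union bounds to the averages, and discards an exceptional event. It then translates the regret bounds from estimated costs to true costs and combines them by induction.

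*d) The best path is itself random:* Against an adaptive adversary, which path turns out best depends on the sender's coins. A bound on the expected regret against each fixed path therefore need not bound the expected regret against the best one.

## IV. Proposed Approach

We fix a path and follow the *reciprocal of the probability that the algorithm's weights select it*. With phases of length one, at most one weight changes per step, so the change in this reciprocal can be written down exactly. The upper bound on its expected relative change telescopes along the path.

It follows that the reciprocal shrinks in expectation whenever the algorithm does noticeably worse than the path. Since it starts at no more than $\Delta^H$ and never falls below 1, this cannot go on for long. The size of the cost estimates plays no role. Moreover, the argument bounds an exponential moment of the regret, so we can afford to sum over all paths.

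## V. Specification of the algorithm

As in [2], the network is a layered directed graph with sender $s$, receiver $r$ and $m$ edges. Every vertex lies on an $s$–$r$ path, and every such path has $H$ edges. Let $E^-(v)$ be the set of edges entering $v$, and let $\Delta$ be the maximum in-degree. Counting backwards from $r$, there are at most $\Delta^H$ paths from $s$ to $r$. We assume $\Delta\ge2$, since otherwise there is only one path and nothing to prove. Logarithms are natural.

At each step $t=1,\dots,T$, the adversary chooses $C_t(e)\in\{0,1\}$ for every edge $e$, where 1 means failure. This choice may depend on everything that happened earlier, but not on the sender's coins at step $t$. The same convention is used in [2, proof of Lemma 6.2]. The sender chooses a route. If the route contains a failed edge, the packet is lost and the sender learns the first such edge.

The algorithm has a phase length $\tau$, a sampling rate $\delta$ and a base $\beta=1-\varepsilon\in(0,1)$. Define $\rho$ and $\eta$ by

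$$\rho=\delta/m,\qquad 1+\eta=\beta^{-1/(\rho\tau)}.$$

Given $\tau$ and $\delta$, choosing $\varepsilon\in(0,1)$ is equivalent to choosing $\eta>0$.

Each edge has a weight, initially 1. For $e\in E^-(v)$, let $p_t(e)$ be its share of the total weight of $E^-(v)$ at the start of step $t$. That step proceeds as follows.

1. Every vertex $v\ne s$ independently draws an incoming edge according to $p_t$. These edges form a tree. Let $\pi_t(v)$ be the tree path from $s$ to $v$.
2. With probability $1-\delta$, the packet is sent along $\pi_t(r)$.
3. Otherwise a uniformly random edge $e=(u,v)$ is *sampled*. The packet follows $\pi_t(u)$, then $e$, then a fixed path from $v$ to $r$. If it fails to reach $v$, then $e$ is *penalized*.

At the end of each phase of $\tau$ steps, the weight of each edge is divided by $1+\eta$ once for every penalty it received in that phase.

This is the algorithm of [2] in different notation. There, a penalty adds $1/(\rho\tau)$ to an edge's simulated cost, and the weight is $\beta$ raised to the simulated cost accumulated in earlier phases. (We follow the text of [2, Section V]. Its Figure 5 does not show the accumulation.)

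## VI. Analysis

### A. Overview

For an $s$–$r$ path $\pi$, write

$$ACOST_t(\pi)=\sum_{e\in\pi}C_t(e),\qquad ACOST(\pi)=\frac1T\sum_{t=1}^T ACOST_t(\pi).$$

**Theorem 6.1:** *For $\tau=1$ and suitable $\varepsilon,\delta$ depending only on $m,H,\Delta,T$, the algorithm satisfies, against every adaptive adversary,*

$$\mathbf E(BCOST(\text{algorithm}))\le\mathbf E\Big(\min_\pi ACOST(\pi)\Big)+4\left(\frac{H^2m\log\Delta}{T}\right)^{1/3}.$$

Since $\log(mT)\ge\log2$, this implies (1). Our potential is

$$R_t(\pi)=\prod_{e\in\pi}\frac1{p_t(e)}.$$

It satisfies $R_1(\pi)\le\Delta^H$, and $R_t(\pi)\ge1$ for all $t$.

### B. Characterization of the penalties

Let $\mathbf E_t$ denote expectation given $C_t$ and everything before step $t$. Under the same conditioning, let $f_t(v)$ be the probability that $\pi_t(v)$ contains a failed edge. For $e=(u,v)$, let $f_t(e)$ be the probability that $\pi_t(u)$ followed by $e$ contains a failed edge. Then

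$$f_t(s)=0,\qquad f_t(e)\le f_t(u)+C_t(e),\qquad f_t(v)=\sum_{e\in E^-(v)}p_t(e)f_t(e)\quad(v\ne s).\tag{2}$$

The inequality holds because a failure lies either on $\pi_t(u)$ or at $e$. The last equation follows by conditioning on the edge drawn by $v$, which is independent of the draws in earlier layers.

Each edge is sampled with probability $\rho$, independently of the tree. Hence $e$ is penalized with conditional probability $\rho f_t(e)$. At most one edge is penalized in a step.

### C. Local performance guarantee

Put $X_t(\pi)=f_t(r)-ACOST_t(\pi)-\eta H$.

**Lemma 6.2:** *If $\tau=1$, then for every $s$–$r$ path $\pi$ and every step $t$,*

$$\mathbf E_t\big(R_{t+1}(\pi)\big)\le R_t(\pi)\exp\big(-\rho\eta X_t(\pi)\big).$$

*Proof:* Let $\pi$ have vertices $s=v_0,\dots,v_H=r$ and edges $e_j=(v_{j-1},v_j)$. The potential changes only if an edge $e$ entering some $v_j$ is penalized. In that case $e$ loses a fraction $\gamma=\eta/(1+\eta)$ of its weight, so the total weight entering $v_j$ is multiplied by $1-\gamma p_t(e)$. Therefore

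$$\frac{R_{t+1}(\pi)}{R_t(\pi)}=\big(1+\eta\mathbf 1[e=e_j]\big)\big(1-\gamma p_t(e)\big)\le1+\eta\mathbf 1[e=e_j]-\gamma p_t(e).$$

This case has probability $\rho f_t(e)$. Summing over $j$ and $e\in E^-(v_j)$, and using (2), we obtain

$$\begin{aligned}
\frac{\mathbf E_t(R_{t+1}(\pi))}{R_t(\pi)}
&\le1+\rho\sum_{j=1}^H\big(\eta f_t(e_j)-\gamma f_t(v_j)\big)\\
&\le1+\rho\eta\sum_{j=1}^H\big(C_t(e_j)+f_t(v_{j-1})-f_t(v_j)+\eta\big)\\
&=1-\rho\eta X_t(\pi)\ \le\ \exp\big(-\rho\eta X_t(\pi)\big).
\end{aligned}$$

The second line also uses $\gamma\ge\eta-\eta^2$ and $0\le f_t(v_j)\le1$. ∎

### D. Global performance guarantee

Let $S_t(\pi)=X_1(\pi)+\dots+X_t(\pi)$, with $S_0(\pi)=0$. The conditioning in $\mathbf E_t$ determines $S_t(\pi)$. Thus Lemma 6.2 shows that the expectation of $R_{t+1}(\pi)\exp(\rho\eta S_t(\pi))$ does not increase with $t$. Since $R_{T+1}(\pi)\ge1$,

$$\mathbf E\exp\big(\rho\eta S_T(\pi)\big)\le R_1(\pi)\le\Delta^H.$$

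There are at most $\Delta^H$ paths, so Jensen's inequality gives

$$\rho\eta\,\mathbf E\Big(\max_\pi S_T(\pi)\Big)\le\log\sum_\pi\mathbf E\exp\big(\rho\eta S_T(\pi)\big)\le2H\log\Delta.$$

Packet $t$ is lost with conditional probability at most $f_t(r)+\delta$. Dividing the last inequality by $\rho\eta T$ and substituting the definition of $S_T$, we get

$$\mathbf E(BCOST(\text{algorithm}))\le\mathbf E\Big(\min_\pi ACOST(\pi)\Big)+\delta+\eta H+\frac{2mH\log\Delta}{\delta\eta T}.$$

Choose

$$\delta=\left(\frac{2H^2m\log\Delta}{T}\right)^{1/3},\qquad\eta=\frac\delta H.$$

If this $\delta$ exceeds 1, the theorem holds for any parameters, because $BCOST\le1$. Otherwise each of the three error terms equals $\delta$. Since $3\cdot2^{1/3}<4$, Theorem 6.1 follows. ∎

## VII. Further Results

### A. Longer phases

The bound (1) leaves the choice of parameters free, so its proof is now complete. Taking the logarithm of the potential also recovers (1) for the particular values chosen in [2]. The calculation is the standard second-order analysis of exponential weights, combined with (2).

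**Proposition 7.1:** *Let $\lambda=\log(1+\eta)$. For every integer $\tau\ge1$, all $\eta>0$ and $\delta\in(0,1]$, every adaptive adversary and every fixed $s$–$r$ path $\pi$,*

$$\mathbf E(BCOST(\text{algorithm}))\le\mathbf E(ACOST(\pi))+\delta+\frac{\lambda H(1+\rho\tau)}2+\frac{H\log\Delta}{\lambda\rho T}.$$

*Proof:* Consider a phase $\phi$ with $\ell\le\tau$ steps, and condition on the history before it. This fixes the probabilities $p(e)$ used throughout the phase. Let $n(e)$ count the penalties of $e$ in $\phi$, and let $R,R'$ be the potential before and after the update. With $v_j,e_j$ as in Lemma 6.2,

$$\begin{aligned}
\log\frac{R'}R&=\sum_{j=1}^H\Big(\lambda n(e_j)+\log\sum_{e\in E^-(v_j)}p(e)\exp(-\lambda n(e))\Big)\\
&\le\lambda\sum_{j=1}^H\Big(n(e_j)-\sum_{e\in E^-(v_j)}p(e)\big(n(e)-\tfrac\lambda2n(e)^2\big)\Big).
\end{aligned}$$

Here we used $\log y\le y-1$, and $\exp(-x)\le1-x+x^2/2$ for $x\ge0$.

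We have $\mathbf E(n(e))=\rho\sum_{t\in\phi}\mathbf E(f_t(e))$. Also, $n(e)$ is at most the number of times $e$ is sampled, which is binomial with parameters $\ell$ and $\rho$. Hence $\mathbf E(n(e)^2)\le\rho\ell(1+\rho\tau)$. The linear terms telescope by (2), leaving

$$\mathbf E\Big(\log\frac{R'}R\Big)\le\lambda\rho\sum_{t\in\phi}\mathbf E\Big(ACOST_t(\pi)-f_t(r)+\frac{\lambda H(1+\rho\tau)}2\Big).$$

Remove the conditioning and sum over the phases. The left sides total at least $-H\log\Delta$. Divide by $\lambda\rho T$, rearrange, and add $\delta$ for the sampling steps. ∎

The values in [2], with $\tau$ rounded up, are

$$\varepsilon=\left(\frac{m\log(mT)\log\Delta}{HT}\right)^{1/3},\qquad\delta=\varepsilon H,\qquad\tau=\left\lceil\frac{m\log(mT)}\delta\right\rceil.$$

We may assume $\delta\le1/2$, since (1) is otherwise trivial. Then $\rho\tau\ge\log2$, and $\lambda\rho\tau=-\log(1-\varepsilon)$ lies between $\varepsilon$ and $2\varepsilon$. The first two error terms are therefore $O(\varepsilon H)$. The third is at most $H\tau\log\Delta/(\varepsilon T)=O(\varepsilon H)$. This is (1).

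### B. A variant without sampling steps

The same potential applies to a different algorithm, which combines the path weights of [7], [13] with a damped update in the spirit of [11]. Edge weights start at 1. Each route is drawn with probability proportional to the product of its edge weights. Let $q_t(e)>0$ be the probability that the route contains $e$. If the first failure on the route is at $e$, the weight of $e$ is divided by $1+\eta/q_t(e)$. The route and the values $q_t(e)$ can be computed by dynamic programming, as in [7], [13].

**Proposition 7.2:** *With $\eta=\sqrt{2H\log\Delta/(mT)}$, this variant satisfies, against every adaptive adversary,*

$$\mathbf E(BCOST(\text{variant}))\le\mathbf E\Big(\min_\pi ACOST(\pi)\Big)+\sqrt{\frac{8mH\log\Delta}T}.$$

*Proof:* Let $R_t(\pi)$ be the reciprocal of the probability of drawing $\pi$. Again $R_1(\pi)\le\Delta^H$ and $R_t(\pi)\ge1$. If the first failure is at $e$, then, writing $q=q_t(e)$,

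$$\frac{R_{t+1}(\pi)}{R_t(\pi)}=\Big(1+\frac\eta q\mathbf 1[e\in\pi]\Big)\Big(1-\frac{\eta q}{q+\eta}\Big)\le1+\frac\eta q\mathbf 1[e\in\pi]-\eta+\frac{\eta^2}q.$$

The event that the first failure is at $e$ has conditional probability at most $q_t(e)C_t(e)$. These events are disjoint, and their probabilities sum to the conditional probability $b_t$ of losing the packet. If none occurs, the potential is unchanged. Hence

$$\mathbf E_t(R_{t+1}(\pi))\le R_t(\pi)\exp\big(-\eta(b_t-ACOST_t(\pi)-\eta m)\big).$$

Apply the argument of Section VI-D with $X_t(\pi)=b_t-ACOST_t(\pi)-\eta m$, with $\eta$ in place of $\rho\eta$, and with no sampling cost. The error is at most $\eta m+2H\log\Delta/(\eta T)$, which equals the stated bound. ∎

## Conclusion

The routing guarantee of [2] follows from one inequality for the reciprocal of a path's probability. Long phases and the concentration step can both be dropped. With phases of length one, the algorithm competes in expectation with the best path in hindsight, without the factor $\log(mT)$.
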